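# On the Cooperation Rate Needed to Reach the Cut-Set Bound in Relay Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies the relay channel with orthogonal receiver components and a cooperation facilitator (CF), for which Kosut, Effros, and Langberg gave an achievable rate. We ask how large the CF rate $\delta$ must be for capacity to reach the cut-set bound $C_D+C_0+\delta$, where $C_D$ and $C_0$ are the capacities of the direct link and the relay link. For every finite-alphabet channel whose two outputs are conditionally independent given the input, we prove that a small CF extends the range of $C_0$ in which this bound is met by at most order $\delta^{2/3}$, up to a logarithmic factor. The exponent is attained when the two component channels are identical and the relay's output adds information at some capacity-achieving input. This class includes erasure and binary symmetric channels. For this class, as $C_0\to0$, the least sufficient CF rate is $C_0^{3/2}$ up to logarithmic factors, whereas the known achievability bound needs at least order $C_0/\log(1/C_0)$. The largest benefit of the CF in excess of its own rate is then $\Theta(C_0^2)$.

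## I. Introduction

Adding a link to a network sometimes raises capacity by more than the capacity of the link itself. A designer who knows this still needs to know how large the link can be made before the effect ends, and how much extra rate it yields in total. Either answer requires a converse as well as a code.

Kosut, Effros, and Langberg [1] study this effect by placing a cooperation facilitator (CF) in a relay channel, following work on the multiple-access channel [2]. They extend the partial-decode-forward/compress-forward bound of [3] and give conditions under which the extended bound rises with infinite slope from a given no-cooperation rate. In one of their examples, the relay and the destination observe the input through independent, identical erasure channels. They give no converse for this channel. As they note, the gain they exhibit could therefore reflect a suboptimal starting point.

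To our knowledge, converses beyond the cut-set bound have been derived for such channels only without a CF. Zhang [4] showed that the cut-set bound can be loose, and the gap is bounded from below in [5], [6]. El Gamal, Gohari, and Nair [7] determine when the multiple-access cut is achievable for conditionally independent outputs. Their method has recently been extended to two relays [8].

In this paper, we prove a converse for the model with a CF and construct codes that match its exponent. The converse holds for all finite-alphabet channels with conditionally independent outputs. It shows that a CF of rate $\delta$ increases the largest relay rate at which the multiple-access cut is achievable by at most $\delta^{2/3+o(1)}$. The codes apply when the two component channels are identical, the relay's output is informative, and the link rates are small. There they determine the capacity exactly once $\delta$ is at least of order $C_0^{3/2}\log(1/C_0)$. This is polynomially less cooperation than the bound of [1] needs.

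The converse combines Marton's coupling [9] with conditionally independent copies of the relay message. Such copies are familiar from non-Shannon inequalities [10], and the way we average over them resembles wringing [11]. The code combines hash-forwarding [12] with the fluctuations of short blocks. A CF exploits such fluctuations in the second-order analysis of [13], and selection relaying [14] uses a related idea for fading channels.

Section II defines the model and our main question. Section III gives the converse. Section IV treats identical component channels and compares the results with [1]. The proofs are in the appendices.

## II. Problem Setup

*Notation:* Logarithms are base 2, $[k]=\{1,\ldots,\lfloor k\rfloor\}$, and $s^+=\max\{s,0\}$. All alphabets are finite. Constants, including those in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$, depend only on the channel.

We use the model of [1, Sec. III] and write $\delta$ for the CF rate, called $C_{CF}$ there. The destination observes $Y_1$ and the relay observes $Y_r$ through a memoryless *product-form* channel
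$$p(y_1,y_r|x)=P_1(y_1|x)P_r(y_r|x).$$
The channel is *symmetric* if $P_1=P_r$. An $(n,R)$ code consists of

- an encoder mapping a uniform message in $[2^{nR}]$ to $X^n$,
- a CF-encoder mapping $(Y_1^n,Y_r^n)$ to $K\in[2^{n\delta}]$,
- a relay encoder mapping $(Y_r^n,K)$ to $M_0\in[2^{nC_0}]$,
- a decoder that estimates the message from $(Y_1^n,K,M_0)$.

The capacity $C(C_0,\delta)$ is the supremum of rates achievable with vanishing average error probability.

Let $C_D=\max_{p(x)}I(X;Y_1)$. The multiple-access cut shows that
$$G(C_0,\delta)=C_D+C_0+\delta-C(C_0,\delta)$$
is nonnegative, and time sharing shows that it is convex. Define the *critical cooperation rate*
$$\delta^*(C_0)=\inf\{\delta\ge0:G(C_0,\delta)=0\}.$$
Suppose $\delta^*$ is finite. By convexity, the right derivative of $C$ in $\delta$ exceeds 1 for $\delta<\delta^*$ and is at most 1 for $\delta>\delta^*$. Thus $\delta^*$ marks the end of the range in which cooperation is worth more than its rate.

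*Main question:* How small can $\delta^*(C_0)$ be?

## III. Main Converse Result

Define
$$\Gamma=\max\{I(U;Y_r)-I(U;Y_1):\ U-X-(Y_1,Y_r),\ I(X;Y_1)=C_D\}.$$
Without a CF, $G(C_0,0)=0$ if and only if $C_0\le\Gamma$ [7, Remark 10].

For a sequence $Y$, let $\Lambda_\eta Y$ be the result of replacing each symbol, independently with probability $\eta$, by a uniform symbol of its alphabet. For one use of a channel $P$, let
$$\phi_P(\eta)=\max_{p(x)}I(X;Y|\Lambda_\eta Y).$$

**Theorem 1.** *Consider any product-form channel, and suppose $G(C_0,\delta)=0$. Then for every integer $k\ge1$ and every $\eta\in(0,1]$,*
$$C_0\le\Gamma+k\delta+\frac{8|\mathcal Y_1|\delta}{\eta}+\frac{\phi_{P_1}(\eta)}{k+1}.\tag{1}$$
*In particular, for $0<\delta\le1/2$,*
$$C_0\le\Gamma+O\big(\delta^{2/3}\log^{1/3}(1/\delta)\big).\tag{2}$$
*If $P_1$ has no zero entries, the logarithmic factor can be omitted.*

*Proof:* See Appendix A.

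*Remark 1:* The proof uses only that $K$ has rate $\delta$ and that $M_0$ is a function of $(Y_r^n,K)$. It therefore also covers a CF that knows the message. If $K$ is not delivered to the decoder, the same proof with $W=M_0$ shows that rate $C_D+C_0$ requires (1) with $k\delta$ replaced by $(k+1)\delta$. This includes rate-limited feedback from the destination to the relay.

## IV. Symmetric Relay Channels

Now let $P_1=P_r=P$, so that $\Gamma=0$. Call the relay *informative* if $I(X;Y_r|Y_1)>0$ for some capacity-achieving input distribution $p^*$. Equivalently, two letters in the support of $p^*$ have output distributions that are distinct and have overlapping supports. If the relay is not informative, the broadcast cut makes $G(C_0,\delta)$ positive whenever $C_0+\delta>0$.

### A. Main Achievability Result

**Theorem 2.** *For every symmetric channel with an informative relay, there exist $b,s_0>0$ such that*
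$$C(C_0,\delta)=C_D+C_0+\delta$$
*whenever $C_0>0$, $C_0+\delta\le s_0$, and $\delta\ge b\,C_0^{3/2}\log(1/C_0)$.*

*Proof:* See Appendix B.

Inverting (2) and applying Theorem 2 answers the main question for these channels, up to logarithmic factors.

**Corollary 3.** *For every symmetric channel with an informative relay, as $C_0\to0$,*
$$\Omega\left(\frac{C_0^{3/2}}{\sqrt{\log(1/C_0)}}\right)\le\delta^*(C_0)\le O\big(C_0^{3/2}\log(1/C_0)\big).$$
*If $P$ has no zero entries, the lower bound is $\Omega(C_0^{3/2})$.*

In particular, the exponent $2/3$ in Theorem 1 cannot be improved. We do not close the logarithmic gap.

### B. Comparison with the Single-Letter Bound

The construction behind Theorem 2 also gives the total excess benefit of cooperation.

**Theorem 4.** *For every symmetric channel with an informative relay, as $C_0\to0$,*
$$\max_{\delta\ge0}\big[C(C_0,\delta)-C(C_0,0)-\delta\big]=G(C_0,0)=\Theta(C_0^2).$$

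*Proof:* See Appendix C. The lower bound on $G(C_0,0)$ is due to Liu and Özgür [6].

For a symmetric channel, the rate of [1, Thm. 1] is
$$R_1(C_0,\delta)=\sup\Big[I(X;Y_1)+\min\{I(X;Y_r|U,Y_1),\,I(X;V|U,Y_1),\,C_0+d-w\}\Big].\tag{3}$$
Here $d=I(V;X,Y_1|U,Y_r)$ and $w=I(V;Y_r|U,X,Y_1)$. The supremum is over all $p(u,x)p(y_1,y_r|x)p(v|u,x,y_1,y_r)$ with $d\le\delta$.

**Claim 5.** *For every symmetric channel there is $c>0$ with the following property. If $C_0$ is sufficiently small and $\delta\le\epsilon:=cC_0/\log(1/C_0)$, then*
$$R_1(C_0,\delta)+\delta\le C_D+C_0-\epsilon.$$

*Proof:* See Appendix D.

*Remark 2:* The added $\delta$ credits (3) with the full rate of the CF's link to the decoder. Even with this credit, (3) cannot reach the cut-set bound with $\delta=o(C_0/\log(1/C_0))$. The claim also applies to any fixed $m$-letter extension of the channel, with $c$ depending on $m$. Our codes use extensions whose length grows as $C_0\to0$.

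### C. Example Relay Channels

*Example 1:* Let $P$ be a binary erasure channel with erasure probability $p\in(0,1)$, as in [1, Example 2]. The relay is informative, so
$$\delta^*(C_0)=C_0^{3/2+o(1)},\qquad C(C_0,0)=1-p+C_0-\Theta(C_0^2).$$
For small $C_0$, Claim 5 shows that $C(C_0,0)>R_1(C_0,\delta)$ for all $\delta\le cC_0/\log(1/C_0)$. Thus the first alternative in [1, Remark 2] occurs: the starting rate is below the no-cooperation capacity. In this range of $\delta$, the improved rate of [1] is itself exceeded by a code with no CF. We do not decide whether the capacity has infinite slope at $\delta=0$.

The code is easy to describe here if logarithmic factors are ignored. An outer code gives every node some random parity checks on each block of $m$ input bits. Their number is chosen so that a node fails to recover a block with probability $q$, in which case it lacks about $\sqrt m$ bits.

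The CF flags the blocks in which the *destination* fails, at a cost of about $q$ bits per block. The relay also fails in a fraction $q$ of the flagged blocks, and the CF repairs these at a cost of $q^2\sqrt m$ bits per block. The relay then forwards the $q\sqrt m$ missing bits. Its message does not depend on its own erasures, so none of its rate is spent describing them. Taking $q\approx m^{-1/2}$ gives $C_0\approx m^{-1}$ and $\delta\approx m^{-3/2}$.

*Example 2:* Let $P$ be a binary symmetric channel with crossover probability in $(0,1/2)$. Then $\delta^*(C_0)$ lies between $\Omega(C_0^{3/2})$ and $O(C_0^{3/2}\log(1/C_0))$.

Now give the relay a strictly larger crossover probability, at most $1/2$. Then $P_r$ is $P_1$ followed by $\Lambda_\eta$ for a fixed $\eta>0$. Inequalities (9) and (11) below, with $k=1$, show that $G=0$ requires $C_0\le(1+16/\eta)\delta$. Hence symmetry cannot simply be dropped from Theorem 2.

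## Appendix A: Proof of Theorem 1

We drop the superscript $n$. Write $h^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$, and recall that $h^2(\mu,\nu)\log e\le D(\mu\|\nu)$.

Fano's inequality gives
$$\phi_P(\eta)\le\eta\log(e|\mathcal Y|/\eta).\tag{4}$$
If every entry of $P$ is at least $p_{\min}>0$, then also
$$\phi_P(\eta)\le\eta\log(1/p_{\min}).\tag{5}$$
To see this, write $I(X;Y|\Lambda_\eta Y)=I(X;Y)-I(X;\Lambda_\eta Y)$. The added noise does not lower $H(Y)$. It raises $H(Y|X)$ by at most $\eta\log(1/p_{\min})$, since the new entropy is at most the cross-entropy with $P(\cdot|x)$.

For $n$ uses of $P$ and any input distribution,
$$I(X;Y|\Lambda_\eta Y)\le n\phi_P(\eta).\tag{6}$$
Indeed, $H(Y|\Lambda_\eta Y)$ is at most the sum of its per-letter terms, and $H(Y|X,\Lambda_\eta Y)$ equals the sum of its per-letter terms.

Given variables $(X,A)$, call $Y'$ a *fresh* output of $P$ if $p(y'|x,a)=P^n(y'|x)$. The next lemma is a form of Marton's coupling [9].

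**Lemma 6.** *Let $Y$ be the output of $P^n$ with input $X$, and let $A$ be any finite-valued variable jointly distributed with them. There is a fresh output $Y'$, coupled with $Y$, such that for all $\eta\in(0,1]$,*
$$\max\{I(X,A;\Lambda_\eta Y'|Y),\ I(X,A;\Lambda_\eta Y|Y')\}\le\frac{8|\mathcal Y|}{\eta}I(A;Y|X).$$

*Proof:* Condition on $(X,A)=(x,a)$. Given the earlier pairs, draw $(Y_i,Y_i')$ from a maximal coupling of
$$\mu_i=p(y_i|x,a,y^{i-1})\qquad\text{and}\qquad\nu_i=P(\cdot|x_i).$$
Then $Y$ has the correct law and $Y'$ is fresh. The chain rule gives $\sum_i\mathbb E\,D(\mu_i\|\nu_i)=I(A;Y|X)$.

The future of each sequence depends on the joint past only through its own past. Hence, given all of $Y$ and $Y'^{\,i-1}$, the symbol $Y_i'$ differs from $Y_i=y$ with probability $\varepsilon_i(y)=(1-\nu_i(y)/\mu_i(y))^+$.

Let $\lambda_y$ be the law of $\Lambda_\eta y$ for a single symbol $y$. Its entries are at least $\eta/|\mathcal Y|$. The conditional law of the $i$th symbol of $\Lambda_\eta Y'$ is within squared Euclidean distance $2\varepsilon_i(y)^2$ of $\lambda_y$. By the $\chi^2$ bound, its divergence from $\lambda_y$ is at most $2|\mathcal Y|\varepsilon_i(y)^2(\log e)/\eta$. Moreover,
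$$\sum_y\mu_i(y)\varepsilon_i(y)^2=\sum_{y:\,\mu_i(y)>\nu_i(y)}\frac{(\mu_i(y)-\nu_i(y))^2}{\mu_i(y)}\le4h^2(\mu_i,\nu_i)\le\frac{4D(\mu_i\|\nu_i)}{\log e}.$$

The quantity $I(X,A;\Lambda_\eta Y'|Y)$ is at most the expected divergence of the law of $\Lambda_\eta Y'$ given $(X,A,Y)$ from $\prod_i\lambda_{Y_i}$. The chain rule and convexity bound this by the sum of the per-symbol divergences above, which proves the first inequality. The second follows by exchanging the two sequences, since $h^2$ is symmetric. ∎

We now prove the theorem. Take a sequence of codes with vanishing error probability and rates tending to $C_D+C_0+\delta$. Let $W=(K,M_0)$. By Fano's inequality,
$$n(C_D+C_0+\delta)-o(n)\le I(X;Y_1)+H(W|Y_1)-H(W|X,Y_1).$$
Since $I(X;Y_1)\le nC_D$ and $H(W|Y_1)\le n(C_0+\delta)$, it follows that
$$I(X;Y_1)=nC_D-o(n),\quad H(W|Y_1)=n(C_0+\delta)-o(n),\quad H(W|X,Y_1)=o(n).\tag{7}$$
We also have $H(W|Y_r)\le H(K)\le n\delta$. Because $Y_1$ and $Y_r$ are independent given $X$,
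$$I(W;Y_r|X)\le I(W;Y_r|X,Y_1)=o(n).$$

*Copies of the message:* Draw $W_1,\ldots,W_k$ from $p(w|x,y_r)$, independently of each other and of $(Y_1,W)$ given $(X,Y_r)$. Put $T=(W_1,\ldots,W_k)$ and $A=(T,W)$. The $k+1$ components of $A$ are i.i.d. given $(X,Y_r)$, and $T$ is independent of $Y_1$ given $X$. Therefore
$$\begin{aligned}
H(A|Y_r)&\le(k+1)n\delta,\\
I(A;Y_r|X)&\le(k+1)I(W;Y_r|X)=o(n),\\
I(A;Y_1|X)&\le I(A,Y_r;Y_1|X)=I(W;Y_1|X,Y_r)\le n\delta.
\end{aligned}\tag{8}$$
Let $Y_r'$ and $Y_1'$ be fresh outputs of $P_r$ and $P_1$. The entropies $H(A|Y_r')$ and $H(A|Y_1')$ do not depend on how these outputs are coupled to the other variables.

*A fresh relay output:* Fix $\zeta\in(0,1]$ and use the coupling of Lemma 6 for $Y_r$. Then
$$\begin{aligned}
H(A|Y_r')&\le H(A|\Lambda_\zeta Y_r)+I(A;\Lambda_\zeta Y_r|Y_r')\\
&\le H(A|Y_r)+I(X;Y_r|\Lambda_\zeta Y_r)+\Big(1+\frac{8|\mathcal Y_r|}{\zeta}\Big)I(A;Y_r|X).
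\end{aligned}$$
Apply (4), (6), and (8), and let $\zeta\to0$ after $n\to\infty$. This gives
$$H(A|Y_r')\le(k+1)n\delta+o(n).\tag{9}$$

*A fresh destination output:* Take $Y_1'$ and $Y_r'$ independent given $(X,A)$. Let $J$ be uniform on $[n]$ and independent of everything else, and set
$$U=\big(J,\,A,\,Y_r'^{\,J-1},\,Y'_{1,J+1},\ldots,Y'_{1,n}\big).$$
Then $U-X_J-(Y'_{1J},Y'_{rJ})$ is a Markov chain. The Csiszár sum identity [15] gives
$$H(Y_1'|A)-H(Y_r'|A)=n\big[H(Y'_{1J}|U)-H(Y'_{rJ}|U)\big].$$
Also $H(Y_r')\le nH(Y'_{rJ})$. By (7), we have $H(Y_1')\ge nH(Y'_{1J})-o(n)$ and $I(X_J;Y'_{1J})\to C_D$. Thus
$$H(A|Y_1')-H(A|Y_r')\le n\big[I(U;Y'_{rJ})-I(U;Y'_{1J})\big]+o(n)\le n\Gamma+o(n).$$
The last step uses compactness, after the support lemma reduces $U$ to $|\mathcal X|$ values. Together with (9), this yields
$$H_0:=H(A|Y_1')\le n\Gamma+(k+1)n\delta+o(n).\tag{10}$$

*The actual destination output:* Use the coupling of Lemma 6 for $Y_1$. Put $\tilde Y=\Lambda_\eta Y_1'$ and $\tau=8|\mathcal Y_1|n\delta/\eta$. By (8), $I(X,A;\tilde Y|Y_1)\le\tau$. Hence
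$$H(W|Y_1)\le H(W|\tilde Y)+\tau,\qquad H(W|T,Y_1)\le H(W|T,\tilde Y)+\tau.\tag{11}$$

Since $\tilde Y$ is independent of $A$ given $X$, the components of $A$ are exchangeable given $\tilde Y$. The terms in the chain rule for $H(A|\tilde Y)$ are therefore nonincreasing, and
$$H(W|\tilde Y)+kH(W|T,\tilde Y)\le H(A|\tilde Y)\le H_0+n\phi_{P_1}(\eta).\tag{12}$$
The second inequality uses $I(A;Y_1'|\tilde Y)\le I(X;Y_1'|\tilde Y)$ and (6).

Since $T$ is independent of $Y_1$ given $X$, we have $H(T|Y_1)=H(T|Y_1')\le H_0$. Consequently,
$$H(W|Y_1)\le H(T|Y_1)+H(W|T,Y_1)\le H_0+H(W|T,\tilde Y)+\tau.$$
Add $k$ times this inequality to the first inequality in (11), and apply (12). Dividing by $k+1$ gives
$$H(W|Y_1)\le H_0+\tau+\frac{n\phi_{P_1}(\eta)}{k+1}.$$
Substituting (7) and (10) proves (1).

For (2), let $L=\log(1/\delta)$, or $L=1$ if $P_1$ has no zero entries. Choose $\eta=(\delta/L)^{1/3}$ and $k=\lceil1/\eta\rceil$. By (4) or (5), $\phi_{P_1}(\eta)=O(\eta L)$. Each of the last three terms of (1) is then $O(\delta^{2/3}L^{1/3})$. ∎

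## Appendix B: Proof of Theorem 2

In this appendix and the next, $X,Y_1,Y_r$ denote blocks of $m$ symbols, with $X$ i.i.d. according to $p^*$. We use the following variant of [1, Thm. 1], in which the whole CF message also serves as a hash for the decoder.

**Lemma 7.** *Consider a symmetric channel. Let $U$ be finite-valued with $U-X-(Y_1,Y_r)$, and let $V$ be a function of $(U,X,Y_1,Y_r)$. Suppose that $H(V|U,Y_r)<m\delta$, or that $V$ is a function of $(U,Y_r)$. Then*
$$m\big(C(C_0,\delta)-C_D\big)\ge\min\big\{I(X;Y_r|U,Y_1),\ I(X;V|U,Y_1),\ m(C_0+\delta)-H(V|U,X,Y_1)\big\}.$$

*Proof:* Treat each block as one letter and code over $N$ letters. Use a random superposition code with cloud centers $U^N$ and satellites $X^N$. Take the cloud rate arbitrarily close to $I(U;Y_1)=I(U;Y_r)$, so that the CF, relay, and destination all decode $U^N$. Let $R_b$ be the satellite rate.

The CF decodes $X^N$ if $R_b<I(X;Y_1,Y_r|U)$. It computes $V^N$ and sends a random bin index of rate $m\delta$. The relay obtains $V^N$ by Slepian–Wolf decoding or by direct computation. It sends an independent random bin index of rate $mC_0$.

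The destination looks for a satellite and a sequence $v^N$ that are jointly typical with $(U^N,Y_1^N)$, with $v^N$ in both bins. There are two ways to accept a wrong satellite.

- It is paired with the true $V^N$. By the packing lemma [15], this has vanishing probability if $R_b<I(X;Y_1,V|U)$.
- It is paired with another $v^N$. To first order in the exponent, the satellite is typical with $(U^N,Y_1^N)$ with probability $2^{-NI(X;Y_1|U)}$. It then has at most $2^{NH(V|U,X,Y_1)}$ typical partners, each of which lies in both bins with probability $2^{-Nm(C_0+\delta)}$. This event has vanishing probability if $R_b<I(X;Y_1|U)+m(C_0+\delta)-H(V|U,X,Y_1)$.

Adding the cloud rate and using $I(U;Y_1)+I(X;Y_1|U)=mC_D$ completes the proof. ∎

*Side information:* Let $\alpha,\beta$ be letters in the support of $p^*$ whose output distributions are distinct and have overlapping supports. Put $\pi=\min\{p^*(\alpha),p^*(\beta)\}$. Independently for each $i$, generate $Z_i\in\{X_i,*\}$ so that
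$$\mathbb P(Z_i=*,X_i=\alpha)=\mathbb P(Z_i=*,X_i=\beta)=\pi,$$
with no other letter starred. Let $t=(t_\alpha,t_\beta)$ count the starred positions carrying each letter. Call $t$ *regular* if both counts are at least $\pi m/2$. This occurs with probability $1-2^{-\Omega(m)}$.

Define
$$S_1=-\log p(X|Z,Y_1),\quad S_r=-\log p(X|Z,Y_r),\quad S_{1r}=-\log p(X|Z,Y_1,Y_r).$$
Given $(Z,X)$, each is a sum of independent bounded terms. Also, $S_1$ and $S_r$ are conditionally i.i.d., with a mean $\mu_t$ and a variance $\sigma_t^2=t_\alpha v_\alpha+t_\beta v_\beta$ that depend only on $t$.

If $v_\alpha=v_\beta=0$, the likelihood ratio between $P(\cdot|\alpha)$ and $P(\cdot|\beta)$ is constant on each support. The two distributions would then be equal or have disjoint supports. Hence $\sigma_t^2=\Theta(m)$ for regular $t$.

Similarly, $\mu_t-\mathbb E[S_{1r}|Z,X]=t_\alpha j_\alpha+t_\beta j_\beta$. Each $j_x$ is an average divergence and so is nonnegative, and
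$$j_\alpha+j_\beta=2I(X_i;Y_{ri}|Y_{1i},Z_i=*)>0.$$
This difference of means is therefore $\Omega(m)$ for regular $t$.

Let $N_1=(S_1-\mu_t)/\sigma_t$ and $N_r=(S_r-\mu_t)/\sigma_t$, and let $\bar F$ be the standard normal tail function. The Berry–Esseen theorem and Hoeffding's inequality give, uniformly over regular $(Z,X)$,
$$\mathbb P(N_1>s|Z,X)=\bar F(s)+O(m^{-1/2}),\qquad\mathbb P(N_1>s|Z,X)\le e^{-\Omega(s^2)}\ \ (s\ge0).\tag{13}$$

*The variable $U$:* Fix $\xi\ge0$ and put $r_t=\log\lceil2^{\mu_t+\xi\sigma_t}\rceil$. Let $\Psi$ be a random table, independent of $(Z,X,Y_1,Y_r)$, that gives each regular pair $(z,x)$ an independent uniform label in $[2^{r_t}]$. Let $B=\Psi(Z,X)$ if $t$ is regular, and $B=X$ otherwise. Set $U=(Z,t,\Psi,B)$.

Write $\imath_1=-\log p(X|U,Y_1)$, and define $\imath_r$ and $\imath_{1r}$ in the same way. All three are nonnegative, and they vanish when $t$ is not regular. We need two standard random-binning estimates.

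First, for regular $t$, the quantity $2^{\imath_r}-1$ is the sum of $p(x'|Z,Y_r)/p(X|Z,Y_r)$ over the other blocks $x'$ with the same counts and label. Averaging over $\Psi$ and then applying Jensen's inequality gives
$$\mathbb E[2^{\imath_r}-1|Z,X,Y_1,Y_r]\le2^{S_r-r_t},\qquad\mathbb E[\imath_r|Z,X,Y_1,Y_r]\le1+(S_r-r_t)^+.\tag{14}$$
The same bounds hold for $\imath_{1r}$ with $S_{1r}$.

Second, $\imath_1=S_1+\log p(t,B|Z,\Psi,Y_1)$. Summing over the values of $(t,B)$ shows that
$$\mathbb E\big[1\{t\text{ regular}\}\,2^{S_1-r_t-\imath_1}\big]\le(m+1)^2.$$
By Markov's inequality,
$$\mathbb P(t\text{ regular},\ \imath_1<S_1-r_t-5\log m)\le4m^{-3}.\tag{15}$$

*The variable $V$:* For large $m$, let $q=(\log m)^{3/2}/\sqrt m$ and choose $\xi$ so that $\bar F(\xi)=q$. Then $\xi=\Theta(\sqrt{\log m})$ and $\bar F(\xi+1/\xi)=\Theta(q)$. Define the event
$$\mathcal E=\{t\text{ regular},\ N_1>\xi+1/\xi\}.$$
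Since $m^{-1/2}=o(q)$, (13) shows that $\mathcal E$ has probability $\Theta(q)$ given any regular $(Z,X)$.

Let $V=X$ on $\mathcal E$, and let $V$ be a fixed extra symbol $\bot$ otherwise. Then $V$ is a function of $(U,X,Y_1)$, so $H(V|U,X,Y_1)=0$.

*Information delivered:* On $\mathcal E$ we have $p(V|U,Y_1)\le p(X|U,Y_1)$ and $S_1-r_t\ge\sigma_t/\xi-1$. Thus (15) gives
$$I(X;V|U,Y_1)=H(V|U,Y_1)\ge\mathbb E[1_{\mathcal E}\,\imath_1]=\Omega(q\sqrt m/\xi)=\Omega(\log m).$$
The conditional mean of $S_{1r}$ lies $\Omega(m)$ below $r_t$. So (14) and Hoeffding's inequality give $\mathbb E\,\imath_{1r}\le1+o(1)$, and
$$I(X;Y_r|U,Y_1)=\mathbb E\,\imath_1-\mathbb E\,\imath_{1r}=\Omega(\log m).$$

*Cost of cooperation:* Integrate the first bound in (13) from $\xi$ to a large constant multiple of $\sqrt{\log m}$, and integrate the second beyond that point. Since $\int_\xi^\infty\bar F(s)\,ds\le q/\xi$, we obtain
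$$\mathbb E[(S_r-r_t)^+|Z,X]\le\sigma_t\Big(\frac q\xi+O\Big(\sqrt{\tfrac{\log m}{m}}\Big)\Big)=O(\log m).$$

To describe $V$, first describe $1_{\mathcal E}$. On $\mathcal E$, then describe $X$ using the distribution $p(x|U,Y_r)$. The event $\mathcal E$ is independent of $S_r$ given $(Z,X)$, so (14) gives
$$H(V|U,Y_r)\le H(1_{\mathcal E})+\mathbb E[1_{\mathcal E}\,\imath_r]=O(q\log m).$$

*Choice of $m$:* By Lemma 7, there are $b_1,b_2>0$ such that, for all large $m$, $G(C_0,\delta)=0$ whenever
$$C_0+\delta\le\frac{b_1\log m}{m}\qquad\text{and}\qquad\delta\ge\frac{b_2(\log m)^{5/2}}{m^{3/2}}.$$
Let $s=C_0+\delta$ be small, and take the largest $m$ satisfying the first condition. Then $m=\Theta(s^{-1}\log(1/s))$. The second condition holds if $\delta\ge b_3s^{3/2}\log(1/s)$, for a suitable constant $b_3$.

If $\delta\ge C_0$, then $\delta\ge s/2$, and this inequality holds for small $s$. If $\delta<C_0$, then $C_0\le s\le2C_0$, and it follows from the hypothesis of the theorem with $b=2^{3/2}b_3$. ∎

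## Appendix C: Proof of Theorem 4

The expression being maximized equals $G(C_0,0)-G(C_0,\delta)$. By Theorem 2, its maximum is $G(C_0,0)$ for small $C_0$.

For the lower bound, [6, Cor. 9] states, in nats, that $G(C_0,0)\ge f^{-1}(C_0)$. Here
$$f(h)=\min_{s>0}\Big\{(\gamma-1)s+\frac{h}{1-e^{-s}}\Big\}\le h+2\sqrt{(\gamma-1)h},\qquad\gamma=\sum_y\max_xP(y|x).$$
Hence $G(C_0,0)=\Omega(C_0^2)$.

For the upper bound, use the variable $U$ of Appendix B with $\xi=0$ and $m\ge3$. Let $V=x$ if some block $x$ has $p(x|U,Y_r)\ge1-1/m$, and let $V=\bot$ otherwise. Then $V$ is a function of $(U,Y_r)$, and $\mathbb P(V\notin\{X,\bot\})\le1/m$. Therefore
$$H(V|U,X,Y_1)\le\log3+\log|\mathcal X|=:b_4.$$

Let $\mathcal F=\{V=X\}$. Describing $1_{\mathcal F}$ first gives $H(X|U,Y_1,V)\le1+\mathbb E[1_{\mathcal F^c}\imath_1]$. By this bound and data processing,
$$I(X;Y_r|U,Y_1)\ge I(X;V|U,Y_1)\ge\mathbb E[1_{\mathcal F}\,\imath_1]-1.$$

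The event $\{t\text{ regular},\ N_r<-1,\ N_1>1\}$ has probability tending to $\bar F(1)^2>0$. Within this event, (14) and Markov's inequality show that $\mathcal F$ fails with probability at most $m2^{-\Omega(\sqrt m)}$. Also, (15) shows that $\imath_1=\Omega(\sqrt m)$ there, outside a set of vanishing probability. Both mutual informations are thus at least $b_5\sqrt m$ for some $b_5>0$ and all large $m$.

Lemma 7 now gives
$$C(C_0,0)\ge C_D+\min\{b_5/\sqrt m,\ C_0-b_4/m\}.$$
Taking $m=\lfloor(b_5/C_0)^2\rfloor$ yields $G(C_0,0)=O(C_0^2)$. ∎

## Appendix D: Proof of Claim 5

Here all variables are single letters. Suppose some distribution in (3) gives a rate above $C_D+C_0-2\epsilon$. Then
$$I(X;V|U,Y_1)>C_0-2\epsilon,\qquad d\le\epsilon,\qquad w<3\epsilon.\tag{16}$$

Write $\kappa_S$ for the conditional law of $V$ given a collection $S$ of variables. The expected divergence of $\kappa_{UXY_1Y_r}$ from $\kappa_{UXY_1}$ is $w$. Its expected divergence from $\kappa_{UY_1Y_r}$ is at most $d$. The triangle inequality for $h$ therefore gives
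$$\mathbb E\,h^2(\kappa_{UXY_1},\kappa_{UY_1Y_r})\le2(w+d)\le8\epsilon.$$

Let $p_0$ be the smallest nonzero entry of $P$. By symmetry, $Y_r=Y_1$ has probability at least $p_0$ given $(U,X,Y_1)$. Let $\rho_{uy}$ be the law of $V$ given $U=u$ and $Y_1=Y_r=y$. Keeping only the terms with $Y_r=Y_1$ gives
$$\mathbb E\,h^2(\kappa_{UXY_1},\rho_{UY_1})\le8\epsilon/p_0.$$

Form $\rho'_{uy}$ by mixing $\rho_{uy}$, with weight $1-\epsilon$, and the uniform average of $\kappa_{uxy}$ over those $x$ with $p(u,x,y)>0$, with weight $\epsilon$. Then $\kappa_{uxy}\le(|\mathcal X|/\epsilon)\rho'_{uy}$. By convexity,
$$h^2(\kappa_{uxy},\rho'_{uy})\le h^2(\kappa_{uxy},\rho_{uy})+2\epsilon.$$

If $\mu\le M\nu$ pointwise, then $D(\mu\|\nu)\le(2+\ln M)\,h^2(\mu,\nu)\log e$ [16]. This follows from the elementary bound $s\ln s-s+1\le(2+\ln M)(\sqrt s-1)^2$ for $0\le s\le M$. Consequently,
$$I(X;V|U,Y_1)\le\mathbb E\,D(\kappa_{UXY_1}\|\rho'_{UY_1})\le b_6\,\epsilon\log(1/\epsilon),$$
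where $b_6$ depends only on the channel.

For small $C_0$, the right side is at most $2b_6cC_0$. Choosing $c=1/(4b_6)$ contradicts (16). Hence $R_1(C_0,\delta)\le C_D+C_0-2\epsilon$, and the claim follows because $\delta\le\epsilon$. ∎
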